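# Asymptotically Optimal Blind Noise Power Bounds for Sparse Rayleigh-Fading Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallyas-Sanhueza and Studer enclosed the noise power of a noisy Bernoulli complex Gaussian (BCG) vector between two multiples of a median. Their theorem requires an activity rate $p\le 0.421$ and concerns infinite dimension, where the median estimator is still biased. We allow i.i.d., conditionally complex Gaussian signal entries with any variance distribution of finite mean, and we construct an enclosure that holds with prescribed probability in finite dimension $D$ for every $p<1$. Its upper end needs neither $p$ nor the signal-to-noise ratio (SNR). For polynomially bounded SNR, it is computed in $O(D)$ operations with high probability. If $p$ and $1-p$ scale as powers of $D$ with exponents in $(-1/2,0]$, we determine the smallest possible worst-case width of an enclosure, including the constant, and show that ours attains it asymptotically. For fixed $p$, this relative width is asymptotic to $2\pi^2\operatorname{artanh}^2(\sqrt p)/\log^2D$. For $p\le1/2$, the same estimator is also rate-optimal within the BCG model.

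## I. Introduction

A receiver that observes a sparse vector in noise can learn the noise power $N_0$ without pilots, because some entries contain noise only. The receiver does not know which entries these are, and weak signal entries look much like noise.

Gallyas-Sanhueza and Studer [1] estimate $N_0$ by the sample median of the squared magnitudes divided by $\log2$. For a BCG signal with $p\le(e^2-2)/(2e^2-2)\approx0.421$, their main theorem states that the population median $\mathsf m$ satisfies

$$\frac{\mathsf m}{\min\{\log\frac{2-2p}{1-2p},\,(1+\mathit{SNR})\log 2\}}\le N_0\le\frac{\mathsf m}{\log2}\Big(1-p+\frac{p^2}{p+\mathit{SNR}}\Big).\tag{1}$$

This result assumes equal variances for all active entries, gives no guarantee for finite $D$, and leaves a gap that does not shrink with $D$. We remove these three limitations and the restriction on $p$. We then determine how narrow such an enclosure can be.

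### A. Prior Art in Blind Noise Power Estimation

Recent alternatives to the median use iterative trimming [2] or gaps between order statistics [3]. The unbiasedness and consistency results in [3] concern an oracle, under perfect separation of signal and noise entries.

Stronger guarantees come from statistics. Cai and Jin [4] estimate a null variance under smoothness assumptions on the signal distribution. For arbitrary real-valued sparse signals, the minimax relative error has order $D^{-1/2}+p/\log(2+p^2D)$. Comminges, Collier, Ndaoud, and Tsybakov [5] proved this for small $p$, and Kotekal and Gao [6] for $p<1/2$. Their results do not assume Gaussian signal entries. We keep this assumption from [1], and with it we gain a logarithmic factor, cover $p\ge1/2$, and obtain exact constants.

The closest work in method is by Carpentier, Delattre, Roquain, and Verzelen [7], who find minimax rates, up to constants, for a Gaussian location under one-sided mean shifts. We borrow their idea of exploiting one-sidedness with a Chebyshev-type test function. After taking logarithms, our problem is also related to endpoint estimation in deconvolution [8]. The exponent $1/6$ for two-component mixtures is due to Heinrich and Kahn [9].

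Obtaining one-sided bounds by inverting a confidence band goes back at least to Donoho [10]; related procedures for mixtures appear in [11], [12]. The use of nonnegative polynomials for finite mixtures is classical [13], and complex analysis is applied to similar minimax problems in [14].

### B. Contributions

All our results assume i.i.d., conditionally Gaussian entries (System Model 1).

1. We extend (1) to unequal variances and all $p$ (Proposition 1).
2. We give a finite-dimensional enclosure whose width vanishes for every fixed $p<1$ (Theorem 1).
3. We prove that its worst-case width is asymptotically optimal, including the constant, for fixed $p$, for $p=D^{-\beta}$, and for $p=1-D^{-\beta}$, where $0<\beta<1/2$ (Theorem 2). This is our main result.
4. Uniformly in $p\le1/2$, we establish the optimal rates for both the general and the BCG model (Theorem 3).

### C. Notation

Logarithms are natural, $i$ is the imaginary unit, and $\delta_v$ is the point mass at $v$. Constants $C$ may change from line to line. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ is bounded above and below by positive constants.

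## II. Practical Guide to the Blind Noise Power Bound

### A. System Model

**System Model 1.** We observe $y_d=s_d+n_d$, $d=1,\dots,D$. The noise entries $n_d\sim\mathcal{CN}(0,N_0)$ are i.i.d. and independent of the signal. The pairs $(\gamma_d,s_d)$ are i.i.d., and $s_d\sim\mathcal{CN}(0,\gamma_d)$ given $\gamma_d\ge0$. The law of $\gamma_d$ is unknown and has finite mean. We set $p=\Pr[\gamma_d>0]$ and $\mathit{SNR}=\mathbb E[\gamma_d]/N_0$.

The BCG model is the case in which $\gamma_d$ has at most one nonzero value. Let $z_d=|y_d|^2$, and let $G_0$ be the law of $v_d=N_0+\gamma_d$. For a distribution $G$ on $(0,\infty)$, define

$$S_G(t)=\int e^{-t/v}\,dG(v).$$

Then $S=S_{G_0}$ is the survival function of $z_d$. Its sample version is $\overline S(t)=|\{d:z_d>t\}|/D$.

### B. Blind Nonparametric Estimator

We search for the largest $\theta$ such that variances of at least $\theta$ explain the data. Fix an error probability $\alpha\in(0,1/2)$ and put

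$$\Delta=\sqrt{\frac{\log(4/\alpha)}{2D}},\qquad\Delta'=2\sqrt{\frac{\log(4D/\alpha)}{D}},\qquad\delta=\frac{\sqrt\Delta}4.$$

We assume throughout that $D\ge2\log(4/\alpha)$, so that $\Delta\le1/2$. The fit is measured by the following metric on $[0,1]$:

$$\rho(r,r')=\max\Big\{\frac{|r-r'|}{\Delta},\ \frac{|\sqrt r-\sqrt{r'}|}{\Delta'}\Big\}.$$

**Estimator 1 (Average Noise Power).**

1. *Histogram.* On the grid $\{e^{k\delta}:k\in\mathbb Z\}$, let $t_-$ be the largest point strictly below $\min_dz_d$ and $t_+$ the smallest point not below $\max_dz_d$. Compute $\overline S$ at the grid points in $[t_-,t_+]$, called test points. For each test point $t$, form the interval $I_t=\{r\in[0,1]:\rho(r,\overline S(t))\le9/8\}$.
2. *Test of a level $\theta$.* Take the variances $\theta e^{k\delta}$, $k=0,1,\dots$, up to the first that is at least $28t_+/\Delta$. Minimize $\max_t\operatorname{dist}(S_G(t),I_t)$ over distributions $G$ on these variances. Solve this linear program to accuracy $\Delta^2/64$, and accept $\theta$ if the value attained is at most $\Delta^2/64$.
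3. *Bisection.* Start from $[t_-,2t_+]$ and test the geometric midpoint. An accepted midpoint replaces the left end, and a rejected one replaces the right end. Once the ratio of the ends is at most $e^{\Delta/4}$, return the right end as $\widehat N_0$.

The only inputs are the data and $\alpha$. For the complexity, we count arithmetic operations, rounding, and elementary functions at unit cost, and set $R=\max_dz_d/\min_dz_d$. There are $O(\log(DR))$ linear programs, each with $O(n)$ variables and constraints, where $n=D^{1/4}\log(DR)$. Their coefficients are bounded, and uniform weights provide an interior starting point. A path-following method therefore solves each in $O(\sqrt n\log(nD))$ steps of cost $O(n^3)$ [15]. The total cost is

$$O\big(D+D^{7/8}\log^6(DR)\big).$$

Since $\Pr[z_d<t]\le t/N_0$ and $\Pr[z_d>t]\le N_0(1+\mathit{SNR})/t$, we have $R\le D^4(1+\mathit{SNR})$ with probability at least $1-2/D$. On this event the cost is $O(D)$ for polynomially bounded SNR.

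## III. Theory

### A. Convergence of the Sample Survival Function

**Lemma 1.** *The event $\mathcal E=\{\sup_t\rho(\overline S(t),S(t))\le1\}$ has probability at least $1-\alpha$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [16] gives $\Pr[\sup_t|\overline S-S|>\Delta]\le2e^{-2D\Delta^2}=\alpha/2$. The Kullback–Leibler divergence between Bernoulli laws with means $r$ and $r'$ is at least $(\sqrt r-\sqrt{r'})^2$. For fixed $t$, Chernoff's bound thus gives Okamoto's inequality [17]

$$\Pr\Big[\big|\overline S(t)^{1/2}-S(t)^{1/2}\big|>\Delta'/2\Big]\le2e^{-D\Delta'^2/4}=\frac\alpha{2D}.$$

Apply it at the points where $\sqrt{S(t)}=k/D$, $0<k<D$. By monotonicity, the deviation elsewhere is at most $\Delta'/2+1/D\le\Delta'$. ∎

The next lemma contains everything we need about Estimator 1. Appendix A gives its proof.

**Lemma 2.** *On $\mathcal E$, we have $N_0\le\widehat N_0$, and some distribution $G$ on $[\widehat N_0,\infty)$ satisfies $\sup_t\rho(S_G(t),S(t))\le3$.*

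### B. Analysis of the Median

**Proposition 1.** *Consider System Model 1 with any $p$, and let $S(\mathsf m)=1/2$. Then*

$$\frac{\mathsf m}{(1+\mathit{SNR})\log2}\le N_0\le\frac{\mathsf m}{\log2}\,\mathbb E\Big[\frac{N_0}{v_d}\Big].$$

*If $p<1/2$, then also $N_0\ge\mathsf m/\log\frac{2-2p}{1-2p}$.*

*Proof.* As in [1], the upper bound follows from $1/2\ge e^{-\mathsf m\mathbb E[1/v_d]}$, and the last bound from $(1-p)(1-e^{-\mathsf m/N_0})\le1/2$.

For the remaining bound, $f(x)=2^{-1/x}$ is convex on $[0,x_0]$ and concave on $[x_0,\infty)$, where $x_0=(\log2)/2$. Its tangent at $x=1$ dominates it on $[x_0,\infty)$. The tangent equals $(1-\log2)/2>0$ at zero, so by convexity it also dominates $f$ on $[0,x_0]$. Hence $S(\mathbb E[v_d]\log2)=\mathbb E f(v_d/\mathbb E[v_d])\le1/2$. ∎

For BCG signals, this is (1) without the condition $p\le0.421$. It also shows that $\mathsf m/\log2>N_0$ whenever $p>0$, so the median estimator is inconsistent.

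### C. Analysis of Estimator 1

The following theorem is the finite-dimensional counterpart of (1). Appendix B gives its proof.

**Theorem 1.** *Consider System Model 1 with $p<1$. For $T>0$, define*

$$\epsilon_T=16\Delta(T+2)^2\cosh\frac{\pi T}2,\qquad b_T=\min\Big\{\frac\pi2,\ \frac1T\operatorname{arcosh}\frac{1+p+\epsilon_T}{1-p}\Big\}.$$

*On $\mathcal E$, and hence with probability at least $1-\alpha$,*

$$\widehat N_0\max\Big\{\sup_{T>0}\cos b_T,\ \frac{1-12\Delta}{1+\mathit{SNR}}\Big\}\le N_0\le\widehat N_0.\tag{2}$$

*If the signal is BCG with $\mathit{SNR}>0$, then on the same event*

$$1-\frac{N_0}{\widehat N_0}\le\frac{384\,\Delta}{1-p}\Big(1+\frac{2p}{\mathit{SNR}}\Big)^2.\tag{3}$$

Theorem 1 has three consequences. (i) Like the median, $\widehat N_0$ is pessimistic, and an upper bound on either $p$ or the SNR yields a lower bound on $N_0$. (ii) The enclosure closes for every fixed $p<1$, uniformly over variance distributions, as the choice $T=(\log D)/(2\pi)$ shows. (iii) For every fixed BCG model with $p<1$, the error is $O(D^{-1/2})$.

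### D. Optimal Width of an Enclosure

Let $\mathcal C_p$ consist of all instances of System Model 1 with activity rate at most $p$, and let $\mathcal B_p$ be its BCG subclass. Both classes include pure noise and all $N_0>0$.

**Definition 1 (Width).** The width of a statistic $U$ over a class $\mathcal C$ is the infimum of all $\omega\ge0$ such that

$$\Pr[e^{-\omega}U\le N_0\le U]\ge1-\alpha\quad\text{for every member of }\mathcal C.$$

We write $\widehat W(\mathcal C)$ for the width of $\widehat N_0$, and $W(\mathcal C)$ for the infimum of the widths of all statistics.

The competing statistics may depend on $p$ and have any complexity. By centering the interval, $W/2$ is the minimax $(1-\alpha)$-quantile of the absolute error in estimating $\log N_0$.

For $\beta\in[0,1/2)$, define $\varphi\in[0,\pi/2)$ and $\tau(\beta)$ by

$$\frac{\sin^2\varphi}{\sin\varphi+(\pi-\varphi)\cos\varphi}=\frac\beta{1-\beta},\qquad\tau(\beta)=\frac{1-\beta-\beta\sin\varphi}{\sqrt{1-(\varphi-\sin\varphi\cos\varphi)/\pi}}.\tag{4}$$

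The first fraction increases from $0$ to $1$, so $\varphi$ is unique. For example, $\tau(0)=1$ and $\tau(1/4)\approx0.593$. Our main result is proved in Appendix C.

**Theorem 2.** *Fix $\alpha\in(0,1/2)$ and let $D\to\infty$. Suppose that $p=D^{-\beta+o(1)}$ and $1-p=D^{-\beta'+o(1)}$ with $\beta,\beta'\in[0,1/2)$. Then*

$$W(\mathcal C_p)\sim\widehat W(\mathcal C_p)\sim\log\sec\Big(\frac{2\pi\operatorname{artanh}\sqrt p}{\tau(\beta)\log D}\Big).\tag{5}$$

Formula (5) contains three regimes.

| Activity rate | Asymptotically optimal width |
|---|---|
| $p=D^{-\beta}$, $0<\beta<1/2$ | $2\pi^2p/(\tau(\beta)\log D)^2$ |
| fixed $p\in(0,1)$ | $2\pi^2\operatorname{artanh}^2(\sqrt p)/\log^2D$ |
| $p=1-D^{-\beta'}$, $0<\beta'<1/2$ | $\log\sec(\pi\beta')$ |

**Remark 1.** If about $D^{1-\beta'}$ entries are signal-free and $0<\beta'<1/2$, the best guaranteed ratio between the ends of an enclosure tends to $1/\cos(\pi\beta')$. The classes $\mathcal C_p$ are nested, so this ratio diverges once $1-p\le D^{-1/2+o(1)}$.

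Our last result covers activity rates near and below $D^{-1/2}$, as well as the BCG class. Appendix D gives its proof.

**Theorem 3.** *For $D\ge D_0(\alpha)$ and all $p\in(0,1/2]$, with constants depending only on $\alpha$,*

$$W(\mathcal C_p)\asymp\widehat W(\mathcal C_p)\asymp\frac1{\sqrt D}+\frac p{\log^2(2+p^2D)},$$

$$W(\mathcal B_p)\asymp\widehat W(\mathcal B_p)\asymp\frac1{\sqrt D}+\frac{p^{2/3}}{D^{1/6}}.$$

Thus, for $p\le1/2$, a method designed for the BCG prior, such as expectation-maximization, can improve on the worst-case error of Estimator 1 by at most a constant factor.

## IV. Conclusions

For i.i.d., conditionally Gaussian signals, the median bounds of [1] can be replaced by a finite-dimensional enclosure that closes for every fixed $p<1$. Its worst-case width is asymptotically optimal in the regimes of Theorem 2.

These results are theoretical, and we report no simulations. The constants in Theorem 1 are conservative, and at moderate $D$ the linear programs cost more than a median. Cheaper implementations, correlated entries, and the exact constant for $p=D^{-1/2+o(1)}$ are left for future work.

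## Appendix A: Proof of Lemma 2

### A. Prerequisites

Since $\Delta\le\Delta'$,

$$|r-r'|\le c\Delta\sqrt{\max\{r,r'\}}\quad\text{implies}\quad\rho(r,r')\le c.\tag{6}$$

Write $e^{-t/v}=k(\log t-\log v)$ with $k(x)=\exp(-e^x)$. Then $|k'|\le\sqrt k$. With $r=e^x$, we also have $|k''(x)|=|r^2-r|e^{-r}\le9e^{-3r/4}$. Because $e^\delta\le3/2$, it follows that $|k''(x')|\le9\sqrt{k(x)}$ for $|x'-x|\le\delta$.

Linear interpolation of $k$ with spacing $\delta$ therefore has error at most $(9\delta^2/8)\sqrt k\le(\Delta/14)\sqrt k$. By Jensen's inequality and (6), each of the following operations changes $S_G(t)$ by at most $1/14$ in the metric $\rho$:

- splitting the mass of $G$ between neighboring grid variances, linearly in $\log v$;
- interpolating $S_G$ between neighboring test points, linearly in $\log t$.

Similarly, $|k'|\le\sqrt k$ shows that multiplying all variances by a factor in $[1,e^{\Delta/4}]$ changes $S_G(t)$ by at most $1/4$ in $\rho$.

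### B. Upper Bound on the Noise Power

Assume $\mathcal E$ and let $\theta\le N_0$. Split the mass of $G_0$ between the variances of step 2. Move any mass above the largest of them down to that variance. For $t\le t_+$, this move changes $e^{-t/v}$ by at most $\Delta/28\le(\Delta/14)e^{-t/(2v)}$, the same bound as for splitting. The resulting $S_G$ is within $1+1/14\le9/8$ of $\overline S$ at all test points, so $\theta$ is accepted.

Thus every rejected level exceeds $N_0$. Moreover, $1-t_+/N_0\le S(t_+)\le\Delta\le1/2$ gives $N_0\le2t_+$. Hence $N_0\le\widehat N_0$.

### C. Existence of the Fitted Distribution

If $\theta$ is accepted with distribution $G$, then $\rho(S_G,\overline S)\le9/8+1/8$ at the test points, so $\rho(S_G,S)\le9/4$ there. The linear interpolants obey the same bound; for the square-root part of $\rho$, this is the triangle inequality in a weighted Euclidean norm. Hence $\rho(S_G,S)\le9/4+1/7$ on $[t_-,t_+]$. Outside this interval, monotonicity gives the bound $5/4$, because $\overline S(t_-)=1$ and $\overline S(t_+)=0$.

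For the initial left end $t_-$, obtain $G$ by moving all mass of $G_0$ below $t_-$ up to $t_-$. This mass is at most $\Delta/(1-e^{-1})\le2\Delta$, since $1-S(t_-)\le\Delta$. Therefore $0\le S_G(t)-S(t)\le2\Delta e^{-t/t_-}\le2\Delta S_G(t)$, and $\rho(S_G,S)\le2$.

Finally, scale the distribution belonging to the last left end so that it is supported on $[\widehat N_0,\infty)$. Its distance from $S$ is at most $9/4+1/7+1/4<3$. ∎

## Appendix B: Proof of Theorem 1

### A. Prerequisites

Take $G$ from Lemma 2 and set $\sigma=G-G_0$. Then $|\int e^{-t/v}d\sigma|\le3\Delta$ for all $t\ge0$, and this property survives a common rescaling of all variances. Integration against the density $t^{k-1}e^{-t}/(k-1)!$ gives

$$\Big|\int\Big(\frac v{1+v}\Big)^kd\sigma\Big|\le3\Delta,\qquad k\ge1.\tag{7}$$

For $\Re\xi>0$, the identity $(1+\xi v)^{-1}=1-\xi\int_0^\infty e^{-\xi t}e^{-t/v}dt$ gives

$$\Big|\int\frac{d\sigma}{1+\xi v}\Big|\le\frac{3\Delta|\xi|}{\Re\xi}.\tag{8}$$

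**Lemma 3.** *The function $h_T(v)=2\cos(T\operatorname{arcosh}v)/(1+v)$ satisfies $|\int h_T\,d\sigma|\le\epsilon_T$.*

*Proof.* The cosine is even, so $h_T$ is analytic off $(-\infty,-1]$. Let $\eta=1/(T+2)$ and consider the hyperbola $w=\cosh a$, $a=s+i(\pi/2+\eta)$, $s\in\mathbb R$. On and to the right of it, $|h_T(w)|\le2K/|1+w|$ with $K=e\cosh(\pi T/2)$. Cauchy's formula along the hyperbola thus gives, for $v>0$,

$$h_T(v)=\frac1{2\pi i}\int\frac{h_T(w)}{w}\,\frac{dw}{1-v/w}.$$

On the hyperbola, $-\Re w=\sin\eta\cosh s\le|w|\le\cosh s$. Hence (8) with $\xi=-1/w$ bounds $|\int(1-v/w)^{-1}d\sigma|$ by $3\Delta/\sin\eta$. Furthermore,

$$\frac{|dw|}{|1+w|}=\Big|\tanh\frac a2\Big|ds=\sqrt{\frac{\cosh s+\sin\eta}{\cosh s-\sin\eta}}\,ds\le\sqrt3\,ds,\qquad\int\frac{ds}{|w|}\le\frac\pi{\sin\eta}.$$

Altogether, $|\int h_Td\sigma|\le3\sqrt3K\Delta/\sin^2\eta$. The claim follows from $\sin\eta\ge0.95\eta$. ∎

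### B. Lower Bound from the Activity Rate

Rescale so that $\widehat N_0=1$, and write $N_0=\cos b$ with $b\in[0,\pi/2)$. We have $|h_T|\le1$ on $[1,\infty)$, $h_T\ge1$ on $(0,1]$, and $h_T(N_0)\ge\cosh(Tb)$. Lemma 3 gives

$$(1-p)\cosh(Tb)-p\le\int h_T\,dG_0\le1+\epsilon_T,$$

so $b\le b_T$.

### C. Lower Bounds from the SNR

With the same scaling, (7) and Jensen's inequality give $\frac12-3\Delta\le\mathbb E[v_d]/(1+\mathbb E[v_d])$. Hence $N_0(1+\mathit{SNR})\ge(1-6\Delta)/(1+6\Delta)\ge1-12\Delta$, which completes (2).

For (3), rescale so that $N_0=1$. Put $r(v)=v/(1+v)$ and

$$Q(v)=\big(r(v)-r(\widehat N_0)\big)\big(r(v)-r(1+\mathit{SNR}/p)\big)^2.$$

As a polynomial in $r(v)$, its coefficients have absolute sum at most $8$. Since $\int Q\,dG\ge0$, inequality (7) gives

$$24\Delta\ge-\int Q\,dG_0=(1-p)\,\frac{\widehat N_0-1}{2(\widehat N_0+1)}\,\frac1{4(1+2p/\mathit{SNR})^2}.$$

Using $\widehat N_0+1\le2\widehat N_0$ yields (3). ∎

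## Appendix C: Proof of Theorem 2

### A. Prerequisites

Write $L=\log D$ and $\tau=\tau(\beta)$. We use the extended maximum principle [18, Thm. 3.6.9] in the following form. On a domain whose boundary contains a segment, a subharmonic function that is bounded above is bounded by its boundary upper limits, and finitely many boundary points, including infinity, may be ignored.

On the strip $|\Im a|<\pi/2$, define

$$g(a)=\operatorname{artanh}(\sin\varphi\tanh a),\qquad\Theta(a)=\frac{(1-\beta)a-\beta g(a)}\pi,$$

$$w(a)=\frac{\tan\varphi}{\cosh a},\qquad\lambda(a)=\frac{1-\varphi/\pi}{\cosh a}+\frac{\arctan w(a)}\pi.$$

These functions are analytic, because $\tanh$ maps the strip onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$ and $\Re\cosh a>0$. The function $\Theta$ is odd, with $\Theta'\ge(1-2\beta)/\pi$ on $\mathbb R$. The function $\lambda$ is even and decreases from $1$ to $0$ on $[0,\infty)$. Taylor expansion and (4) give

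$$1-\lambda(a)\sim\frac{\pi^2\Theta(a)^2}{2\tau^2},\qquad a\to0.\tag{9}$$

If $\beta=0$, then $g=0$, $\Theta(a)=a/\pi$, and $\lambda(a)=1/\cosh a$. If $\beta>0$, then on the line $\Im a=\pi/2$ both $\Im g$ and $\Re\arctan w$ have boundary value $0$ where $|w|<1$ and $\pi/2$ where $|w|>1$. On the real axis, $\Im g=0\le\Re\arctan w$. In both cases, the maximum principle gives, for $0\le\Im a<\pi/2$,

$$0\le\Im g\le\Im a,\qquad\Im g\le\pi\Re\lambda,\qquad\Im\Theta\ge\frac{1-2\beta}\pi\Im a.\tag{10}$$

**Lemma 4.** *Let $\beta>0$. The map $\lambda$ identifies only $a$ with $-a$. Its image $\Omega$ is the right half-plane with two rays $\{1/2\pm ir:r\ge r_0\}$ removed, for some $r_0>0$. The function defined by $u(\lambda(a))=|\Im\Theta(a)|$ extends to a continuous subharmonic function on the right half-plane. It vanishes exactly on $(0,1]$, and*

$$u\le\frac{1-\beta}2\ \text{ everywhere},\qquad u(\zeta)\le A:=\frac12-\beta\ \text{ for }\Re\zeta\ge\frac12.$$

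*Proof.* We have $\lambda=\Lambda(w)$, where $\Lambda(w)=c_1w+\pi^{-1}\arctan w$ and $c_1=(1-\varphi/\pi)\cot\varphi$. The map $\Lambda$ sends $(-i,i)$ monotonically onto the imaginary axis. For $r>1$,

$$\Lambda(ir)=\frac12+i\Big(c_1r+\frac{\operatorname{artanh}(1/r)}\pi\Big).$$

The imaginary part decreases from infinity to a minimum $r_0$ at some $r_*$, and then increases to infinity. By symmetry and the argument principle, $\Lambda$ maps $\Re w>0$ conformally onto $\Omega$; it is a Schwarz–Christoffel map. The sign of $\Lambda'(ir)$ shows that $1<r<r_*$ corresponds to the left side of the upper ray and $r>r_*$ to its right side.

On both sides of each ray, $u$ has boundary value $A$, so it extends continuously. Its zero set and the global bound follow from (10).

The first equation in (4) is equivalent to $(1-\beta)\sin\varphi=\beta(1+\pi c_1)$. Together with $g'(a)=w^2/((1+w^2)\sin\varphi)$, it gives $\Theta'(a)=\beta\Lambda'(w)/\sin\varphi$. Let $\partial_1$ and $\partial_2$ denote the horizontal and vertical derivatives. Using $w'(a)=-w\tanh a$, we obtain

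$$\partial_1u-i\,\partial_2u=\frac{\beta}{\cos\varphi\;w\sqrt{w^2-\tan^2\varphi}}\quad\text{on }\Omega\setminus(0,1],\tag{11}$$

where the root has positive real part.

At $w=ir$, (11) gives $\partial_1u=-\beta/(r\cos\varphi\sqrt{r^2+\tan^2\varphi})$, which increases in $r$. Thus $\partial_1u$ jumps upward across the rays, and the gradient is bounded near their tips. The distributional Laplacian of $u$ is therefore nonnegative there. On $(0,1]$, the submean inequality holds because $u$ attains its minimum. Elsewhere $u$ is harmonic. Hence $u$ is subharmonic.

Finally, for $w$ in the first quadrant, the denominator in (11) has argument in $(0,\pi)$. So $\partial_2u>0$ in the upper half of $\Omega$. Along a vertical line with $\Re\zeta>1/2$, we have $w\to\infty$ and $u\to A$ as $\Im\zeta\to\infty$. Symmetry and continuity give the last bound. ∎

### B. Upper Bound on the Width

Fix $\eta\in(0,1/2)$ and assume $\mathcal E$. All estimates below are uniform over $\mathcal C_p$.

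*Case $\beta=0$.* Choose $T=(1-\eta)L/\pi$ in Theorem 1. Then $\epsilon_T=D^{-\eta/2+o(1)}=o(p)$. The function $x\mapsto\operatorname{arcosh}(1+x)$ is concave, and $\operatorname{arcosh}\frac{1+p}{1-p}=2\operatorname{artanh}\sqrt p$. Therefore, for small $\eta$,

$$\widehat W(\mathcal C_p)\le\log\sec\Big((1+o(1))\frac{2\pi\operatorname{artanh}\sqrt p}{(1-\eta)L}\Big).\tag{12}$$

*Case $\beta>0$.* Rescale so that $N_0=1$, and take $G$ from Lemma 2.

*Step 1: Decomposition.* For $v\ge1$, we have $\frac14(1-\frac1v)\le\frac v{1+v}-\frac12\le\frac12$. For large $D$, (7) thus gives

$$1-\frac1{\widehat N_0}\le\int\Big(1-\frac1v\Big)dG\le2p+12\Delta\le3p.\tag{13}$$

Since $S(t)\le e^{-t}+p$ and eventually $\Delta'\le\sqrt p$, the square-root part of $\rho$ gives

$$|S_G(t)-S(t)|\le C\Delta'(e^{-t/2}+\sqrt p).$$

Let $\sigma$ be the image of $G-G_0$ under $\ell=\eta+(1-\eta)/v$. It is supported on $[\eta,1]$. By the last display, we can split $\int e^{-\ell t}d\sigma=\Sigma_1(t)+\Sigma_2(t)$ with

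$$|\Sigma_1(t)|\le C\Delta'e^{-(1+\eta)t/2},\qquad|\Sigma_2(t)|\le C\Delta'\sqrt p\,e^{-\eta t}.$$

Define

$$H(\zeta)=\int\frac{d\sigma(\ell)}{\ell-\zeta},\qquad H_1(\zeta)=\int_0^\infty\Sigma_1(t)e^{\zeta t}dt,\qquad H_2=H-H_1.$$

Here $H$ is analytic off $[\eta,1]$, and $H_1$ is analytic for $\Re\zeta<(1+\eta)/2$. For $\Re\zeta<\eta$, we have $H_2(\zeta)=\int_0^\infty\Sigma_2(t)e^{\zeta t}dt$. Consequently,

$$|H_1|\le C\Delta'\ \text{ for }\Re\zeta\le\frac12+\frac\eta4,\qquad|H_2|\le C\Delta'\sqrt p\ \text{ for }\Re\zeta\le\frac\eta2.\tag{14}$$

As $\sigma$ has total mass zero, (13) also gives

$$|H(\zeta)|=\Big|\int\frac{(1-\ell)\,d\sigma(\ell)}{(\ell-\zeta)(1-\zeta)}\Big|\le\frac{4p}{\operatorname{dist}(\zeta,[\eta,1])^2}.\tag{15}$$

*Step 2: Maximum principle on two overlapping regions.* Let $\mathcal N$ be the open $1/L$-neighborhood of $[\eta,1]$. Outside $\mathcal N$, consider

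$$F_1=|H|D^u\ \text{ on }\Re\zeta\ge\frac12,\qquad F_2=|H_2|D^u\,2^{-(4/\eta)(\Re\zeta-1/2)}\ \text{ on }\frac\eta2\le\Re\zeta\le\frac12+\frac\eta4.$$

By Lemma 4, both functions are bounded and subharmonic. Denote their suprema by $m_1$ and $m_2$. We have $u=o(1)$ on $\partial\mathcal N$, and both $\Delta'D^A$ and $\Delta'\sqrt p\,D^{(1-\beta)/2}$ equal $pD^{o(1)}$. By (14), (15), and Lemma 4, there is thus a number $E=pD^{o(1)}$ such that:

- $F_1\le E$ and $F_2\le E$ on $\partial\mathcal N$;
- $F_2\le E$ on $\Re\zeta=\eta/2$;
- $F_1\le F_2+E$ on $\Re\zeta=1/2$;
- $F_2\le(F_1+E)/2$ on $\Re\zeta=1/2+\eta/4$.

The maximum principle gives $m_1\le m_2+E$ and $m_2\le\max\{E,(m_1+E)/2\}$. Hence $m_2\le2E$ and $m_1\le3E$. Together with (14), this proves

$$|H(\zeta)|\le pD^{-u(\zeta)+o(1)}\quad\text{if }\zeta\notin\mathcal N,\ \Re\zeta\ge\eta/2,\text{ and }u(\zeta)\le A.\tag{16}$$

*Step 3: Test function.* The even function $\cos((1-\eta)L\Theta(a))$ defines an analytic function $h$ of $\zeta=\lambda(a)\in\Omega$. It satisfies $|h|\le D^{(1-\eta)u}$, and $-1\le h\le1$ on $(0,1]$.

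Fix $r>0$ so small that the rectangle $[\eta/2,1+r]\times[-r,r]$ lies in $\Omega\cap\{u\le A\}$. For large $D$, its boundary avoids $\mathcal N$. On its left side, (14) gives $|hH|\le pD^{-\eta A+o(1)}$. On the other three sides, $u$ has a positive minimum, and (16) gives $|hH|\le pD^{-\eta u+o(1)}$. Cauchy's formula yields

$$\int h\,d\sigma=-\frac1{2\pi i}\oint hH\,d\zeta=o(p).$$

Since $h(1)=1$, we have $\int(1-h(\ell))\,dG_0\le2p$, and therefore $\int(1-h(\ell))\,dG\le2p+o(p)$.

By (13), the set $\{1-\ell\le L^{-3}\}$ has $G$-probability at least $1-3pL^3=1-o(1)$. Uniformly on this set, (9) gives

$$1-h(\ell)=(1+o(1))(1-\eta)^2(\tau L/\pi)^2(1-\ell).$$

On the whole support of $G$, we have $1-h(\ell)\ge0$ and $1-\ell\ge(1-\eta)(1-1/\widehat N_0)$. As $\widehat N_0\to1$ by (13), we conclude that

$$\widehat W(\mathcal C_p)\le\frac{1+o(1)}{(1-\eta)^3}\,\frac{2\pi^2p}{\tau^2L^2}.\tag{17}$$

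### C. Lower Bound on the Width

We use the standard two-point argument. Suppose two members of a class have noise powers $N_1,N_2$ and densities $f_1,f_2$ of $z_d$. The phases of the $y_d$ are uniform and independent of the magnitudes. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $\sqrt{D\chi^2/2}$, where $\chi^2=\int(f_1-f_2)^2/f_2$. An interval of width less than $|\log(N_1/N_2)|$ cannot contain both noise powers. Hence

$$D\chi^2<2(1-2\alpha)^2\quad\text{implies}\quad W\ge|\log(N_1/N_2)|.\tag{18}$$

**Lemma 5.** *Fix $\beta\in[0,1/2)$, $c\in(0,\pi/2)$, and $\mu,\nu\in(0,1)$. Let $M\ge1$ and $q\in(0,1)$ satisfy*

$$x:=2\operatorname{artanh}\sqrt q\le\nu(1-2\beta)cM/\pi.$$

*Then $M\Theta(ib)=ix$ for some $b\in(0,c)$. The class $\mathcal C_q$ has two members with variances at most $1/\mu$, with noise powers $N_1=1/(\mu+(1-\mu)\lambda(ib))$ and $N_2=1$, and with*

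$$|f_1(z)-f_2(z)|\le Cq\,e^{-(1-\beta)cM/\pi}\big(e^{-\mu z}+e^{\beta M/2}e^{-(1+\mu)z/2}\big).\tag{19}$$

*The constant $C$ depends only on $\beta,c,\mu,\nu$.*

*Proof.* The function $\Theta$ is imaginary on the imaginary axis, so $b$ exists by (10). Put $\ell(a)=\mu+(1-\mu)\lambda(a)$. For $k\in\mathbb Z$, define real nodes $a_k$ and weights $\omega_k$ by

$$M\Theta(a_k)=k\pi,\qquad\omega_k=\frac{x\sinh x}{x^2+k^2\pi^2}.$$

The partial fraction expansions of $\coth x$ and $1/\sinh x$ give $\sum_k\omega_k=\cosh x$ and $\sum_k(-1)^k\omega_k=1$. The even weights therefore sum to $1/(1-q)$ and the odd weights to $q/(1-q)$. Thus

$$G_1=(1-q)\Big(\delta_{1/\ell(ib)}+\sum_{k\text{ odd}}\omega_k\delta_{1/\ell(a_k)}\Big),\qquad G_2=(1-q)\sum_{k\text{ even}}\omega_k\delta_{1/\ell(a_k)}$$

are probability distributions. We have $\ell(ib)>1=\ell(a_0)\ge\ell(a_k)>\mu$ and $\omega_0\ge1$. Hence both belong to $\mathcal C_q$, with the stated noise powers.

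Let $\Phi(a)=\ell(a)e^{-z\ell(a)}$. We integrate

$$\frac{x\sinh x\;M\Theta'(a)\,\Phi(a)}{(M^2\Theta(a)^2+x^2)\sin(M\Theta(a))}$$

around long rectangles with horizontal sides $\Im a=\pm c$. As $\Re a\to\pm\infty$, the function $g$ tends to real constants. The vertical sides can thus be placed where $|\sin M\Theta|\ge1/2$, and their contribution vanishes in the limit.

By (10), the zeros of the sine are exactly the $a_k$, with residues $(-1)^k\omega_k\Phi(a_k)$. On long rectangles $|M\Theta|>x$, and $\Theta$ has a single zero inside. By Rouché's theorem, $\pm ib$ are the only other poles and are simple. Each has residue $-\Phi(ib)/2$. The residues therefore sum to $(f_2(z)-f_1(z))/(1-q)$.

On the line $\Im a=c$, the function $\ell$ is bounded, $|\Theta'|/|\Theta|^2$ is integrable, and $|M^2\Theta^2+x^2|\ge(1-\nu^2)M^2|\Theta|^2$. With $\xi=2\Im g/\pi\in[0,1]$, the inequalities (10) give

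$$\frac{|\Phi|}{|\sin M\Theta|}\le Ce^{-(1-\beta)cM/\pi}\,e^{-\mu z}\big(e^{\beta M/2}e^{-(1-\mu)z/2}\big)^\xi.$$

The right side is largest at $\xi=0$ or $\xi=1$. The line $\Im a=-c$ is symmetric. The remaining prefactor is $(1-q)x\sinh(x)/M=2\sqrt q\,x/M$. It is at most $Cq$, because $x\le3\sqrt q$ for $q\le1/2$ and $x/M\le1/2$ in all cases. This proves (19). ∎

Fix a small $\eta>0$ and choose

$$\mu=\eta,\qquad M=(1+\eta)L,\qquad q=\frac{(1-\eta)p}{1-\eta p}.$$

Replace each $G_j$ of Lemma 5 by $(1-\eta p)G_j+\eta p\,\delta_{1/\mu}$. Since $(1-\eta p)(1-q)=1-p$, the new distributions belong to $\mathcal C_p$. They keep their noise powers, still satisfy (19), and obey

$$f_2(z)\ge(1-p)e^{-z}+\eta p\mu e^{-\mu z}.$$

If $\beta=0$, the second term in (19) is at most the first. If $\beta>0$, then eventually $1-p\ge1/2$. In both cases,

$$D\chi^2\le CDp^2e^{-2(1-\beta)cM/\pi}\big(p^{-1}+e^{\beta M}\big)=D^{e_1+o(1)}+D^{e_2+o(1)},$$

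where $e_1\to-\eta(1-\beta)$ and $e_2\to-\eta(1-2\beta)$ as $c\to\pi/2$. Fix $c$ so that both exponents are negative; in particular, $cM/\pi>L/2$. The hypothesis of Lemma 5 then holds for some fixed $\nu<1$ and large $D$, because $x\le\log\frac4{1-p}=(\beta'+o(1))L$ and $\beta\beta'=0$.

Now (18) and concavity of the logarithm give $W(\mathcal C_p)\ge(1-\eta)\log\lambda(ib)$. If $\beta=0$, then $\lambda(ib)=\sec(\pi x/M)$. If $\beta>0$, then $b\to0$ and (9) applies. In both cases,

$$W(\mathcal C_p)\ge(1-\eta-o(1))\log\sec\frac{\pi x}{\tau(1+\eta)L},\qquad x\ge2\sqrt{1-\eta}\operatorname{artanh}\sqrt p.\tag{20}$$

The bound on $x$ follows from $\operatorname{artanh}\sqrt q=\operatorname{arsinh}\sqrt{(1-\eta)p/(1-p)}$ and concavity of $\operatorname{arsinh}$ on $[0,\infty)$.

### D. Combining the Results

The argument of the secant in (5) tends to $\pi\beta'<\pi/2$. The function $b^{-2}\log\sec b$ extends to a positive continuous function on $[0,\pi/2)$. Divide (12), (17), and (20) by the right side of (5), let $D\to\infty$, and then let $\eta\to0$. Since $W\le\widehat W$, this proves Theorem 2. ∎

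## Appendix D: Proof of Theorem 3

### A. Upper Bounds

Both claimed rates tend to zero uniformly in $p\le1/2$. It therefore suffices to bound $\varepsilon=1-N_0/\widehat N_0$ on $\mathcal E$.

From (2) and $\operatorname{arcosh}(1+x)\le\sqrt{2x}$, we get $\varepsilon\le2(2p+\epsilon_T)/T^2$. Set $J=2+p^2D$ and $T=1+(\log J)/(2\pi)$. Then

$$\frac{\epsilon_T}{T^2}\le\frac{CJ^{1/4}}{\sqrt D}\le\frac{C\sqrt{J/D}}{\log^2J}\le C\Big(\frac1{\sqrt D}+\frac p{\log^2J}\Big),$$

which gives the bound for $\mathcal C_p$.

For $\mathcal B_p$, use $\varepsilon\le\mathit{SNR}+12\Delta$ from (2) if $\mathit{SNR}\le(p^2\Delta)^{1/3}$, and use (3) otherwise. Either way, $\varepsilon\le C(\Delta+p^{2/3}\Delta^{1/3})$.

### B. Lower Bounds

Pure noise with powers $1+c_0/\sqrt D$ and $1$ has $D\chi^2\le Cc_0^2$. For small $c_0$, (18) gives the term $D^{-1/2}$ for both classes.

For $\mathcal C_p$, apply Lemma 5 with $\beta=0$, $c=1$, $\mu=3/4$, $\nu=1/2$, $q=p$, and $M=C_1\log J$, where $C_1$ is large. Since $f_2(z)\ge e^{-z}/2$, we obtain $D\chi^2\le CJ^{1-2C_1/\pi}$. For $C_1$ large enough depending on $\alpha$, (18) gives

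$$W(\mathcal C_p)\ge\frac14\log\sec\frac{\pi x}M\ge\frac{\pi^2p}{2C_1^2\log^2J}.$$

For $\mathcal B_p$, we may assume $p\ge D^{-1/2}$, since otherwise the term $D^{-1/2}$ dominates. For $q\in\{p,p/4\}$, let $X_q$ be a Bernoulli variable with parameter $q$, standardized to mean zero and variance one. Set

$$1/v=1-\kappa X_q,\qquad\kappa=c_0(p/D)^{1/6},\qquad c_0\le1/16.$$

Since $|X_q|\le2/\sqrt p$, we have $1/v\in[7/8,9/8]$ and $\mathbb E|X_q|^3\le2/\sqrt p$. These are two BCG models with $1/N_0=1+\kappa\sqrt{q/(1-q)}$.

The first two moments of $1/v$ agree in the two models. Taylor expansion of $\ell e^{-\ell z}$ at $\ell=1$ therefore gives $|f_1-f_2|\le C\kappa^3p^{-1/2}e^{-3z/4}$, while $f_2\ge\frac78e^{-9z/8}$. Thus $D\chi^2\le Cc_0^6$. For small $c_0$, (18) gives

$$W(\mathcal B_p)\ge\frac49\kappa\sqrt p=\frac49c_0\,p^{2/3}D^{-1/6}.\qquad∎$$
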